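\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ks}{{K\setminus\{s\}}}
\newcommand{\Vs}{{V\setminus\{s\}}}
\newcommand{\Lmin}{\Lambda_{\min}}

\title{A short proof of consistency for structure learning\\ of undirected graphical models for count data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The PC-LPGM algorithm of Nguyen and Chiogna learns a network from count data by running Wald tests in node-wise regressions. Their main theorem states that it recovers a truncated Poisson graphical model with $p$ nodes and maximum degree $d$ from a sample of size of order $d^3\log p$. We give a short, self-contained proof, made of one application of Hoeffding's inequality, a comparison of two variances and a convexity argument. The proof gives an explicit finite-sample bound. It needs no bound on the parameter space, no upper eigenvalue condition and no correct specification of the regressions on subsets of variables.
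\end{abstract}

\noindent\textbf{Keywords:} Graphical models, Count data, PC algorithm, Wald tests, Consistency.

\section{Introduction}

Sequencing experiments record gene activity as counts, often for more genes than there are samples. It is therefore useful to know how many observations suffice to recover a sparse network of count variables.

Several methods estimate such networks one neighbourhood at a time. \citet{rwl} analyse penalized logistic regressions for Ising models; \citet{yang12} extend the analysis to exponential families; \citet{allen} use penalized Poisson regressions. \citet{nc} replace the penalty by Wald tests, scheduled as in the PC algorithm of \citet{sgs}, and call the result PC-LPGM. Their main result, Theorem 4.6, concerns truncated Poisson models. It states that, for suitable levels $\alpha_n\to0$, the true graph is recovered with probability tending to one, provided the sample size $n$ is at least of order $d^3\log p$. Later work on zero-inflated counts \citep{zinb} and on directed graphs \citep{dag} builds on this result. We are not aware of another proof of it.

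The original proof bounds the moment generating function of the score and establishes concentration for two random matrices, the Hessian and the Gram matrix. It then computes the third derivative of the log normalizing term, in order to bound the \emph{difference} between Hessians at nearby points. This is done for the full regression and again for regressions on subsets. Correctness of the search is taken from \citet{kb}.

In this paper, we compare nearby Hessians by their \emph{ratio}. The weights in the Hessian are variances, and a small exponential tilt of a bounded variable cannot halve its variance. This removes the third derivative, the Gram matrix and the assumption on its largest eigenvalue. The only random quantities left are bounded averages at one fixed parameter value, and Hoeffding's inequality treats them all together. The same Hessian bound locates the estimate and controls its standard error. Finally, one test for each missing edge is enough to show directly that the search ends at the true graph.

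Sections~\ref{review} and~\ref{algorithm} recall the model and the algorithm. Section~\ref{guarantees} proves consistency under two assumptions, and Section~\ref{original} shows that these follow from the original ones. Section~\ref{conclusions} summarizes the resulting sample size.

\section{A short review of the truncated Poisson graphical model}\label{review}

This section fixes the model, for which see also \citet{yang13}. Given an integer truncation point $R\ge1$, the truncated Poisson law with natural parameter $\eta\in\mathbb R$ is
\[
\pi_\eta(y)=\frac{e^{\eta y-D(\eta)}}{y!},\quad y=0,\dots,R,
\qquad\text{where}\quad D(\eta)=\log\sum_{y=0}^R\frac{e^{\eta y}}{y!}.
\]
Its mean is $D'(\eta)$ and its variance is $D''(\eta)$, so that
\begin{equation}\label{bounded}
0<D'\le R,\qquad 0<D''\le R^2.
\end{equation}

Let $V=\{1,\dots,p\}$ with $p\ge2$, and let $X=(X_1,\dots,X_p)$ have distribution
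\begin{equation}\label{joint}
\PP(X=x)\propto\exp\Big\{\sum_{s<t}\theta_{st}x_sx_t-\sum_s\log x_s!\Big\},
\qquad x\in\{0,\dots,R\}^p,
\end{equation}
with $\theta_{ts}=\theta_{st}$. As in \citet{nc}, intercepts are set to zero. The graph $G=(V,E)$ has an edge $(s,t)$ exactly when $\theta_{st}\ne0$. We write $N(s)$ for the set of neighbours of $s$ and put
\[
d=\max_s|N(s)|,\qquad k=d+1\le p.
\]
Given all other variables, $X_s$ has law $\pi_\eta$ with $\eta=\sum_{t\in N(s)}\theta_{st}X_t$.

\section{The PC-LPGM algorithm}\label{algorithm}

Let $X^{(1)},\dots,X^{(n)}$ be independent copies of $X$. For $s\in K\subseteq V$ with $|K|\ge2$, the \emph{local model} $(s,K)$ is the truncated Poisson regression of $X_s$ on $X_\Ks$. Writing $y_i=X_s^{(i)}$ and $x_i=X^{(i)}_\Ks$, its rescaled negative log-likelihood is the convex function
\[
l(\beta)=-\frac1n\sum_{i=1}^n\log\pi_{\langle\beta,x_i\rangle}(y_i),\qquad \beta\in\mathbb R^\Ks,
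\]
with gradient and Hessian
\begin{equation}\label{derivatives}
\nabla l(\beta)=\frac1n\sum_{i=1}^n\big(D'(\langle\beta,x_i\rangle)-y_i\big)x_i,
\qquad
Q(\beta)=\frac1n\sum_{i=1}^nD''(\langle\beta,x_i\rangle)\,x_ix_i^\top.
\end{equation}
Let $\hat\theta_{s|K}=(\hat\theta_{st|K})_{t\in\Ks}$ minimize $l$. The Wald statistic for the coefficient of $X_t$ is
\begin{equation}\label{wald}
Z_{st|K}=\frac{\sqrt n\,\hat\theta_{st|K}}{\sqrt{[Q(\hat\theta_{s|K})^{-1}]_{tt}}}.
\end{equation}
The test of level $\alpha$ rejects when $|Z_{st|K}|>z$, where $z=\Phi^{-1}(1-\alpha/2)$ and $\Phi$ is the standard normal distribution function.\footnote{Equation (4) of \citet{nc} has $nQ$ in place of $Q$. This multiplies the statistic by $\sqrt n$. The critical value $\sqrt n z$ then gives the same decisions at a smaller nominal level, so consistency for some $\alpha_n\to0$ follows for that version too.} Any convention may be used when the statistic is undefined.

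The algorithm starts from the complete graph and proceeds in rounds $j=0,1,2,\dots$, in the stable form of \citet{cm}. Round $j$ has three steps.
\begin{enumerate}
\item Record the current set $A_s$ of neighbours of every node $s$.
\item For every ordered pair $(s,t)$ that is still adjacent, go through the sets $S\subseteq A_s\setminus\{t\}$ of size $j$. Delete the edge as soon as $|Z_{st|S\cup\{s,t\}}|\le z$.
\item Stop if $j$ equals an optional stopping level $m$, or if, for every adjacent ordered pair $(s,t)$, the node $s$ has fewer than $j$ neighbours other than $t$.
\end{enumerate}
The output is denoted by $\hat G(\alpha)$. We suppose that there is no stopping level or that $m\ge d$. Smaller values of $m$ are covered in Remark~\ref{stopping}.

\section{Statistical Guarantees}\label{guarantees}

In this section, we first control a single local model and then deduce consistency of the graph estimator. The general plan of concentration, convexity and a union bound is shared with \citet{nc}, and the tools are known. Ratio bounds for Hessians come from the self-concordant analysis of \citet{bach}. \citet{kuchi} uses them to control many misspecified regressions at once, and \citet{liu} study self-concordance of natural exponential families. The convexity argument is classical \citep{hp,rwl}, and a critical value proportional to $\sqrt n$ was used by \citet{kb}. Our contribution is the short route from these tools to the theorem.

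Throughout, $\|\cdot\|$ is the Euclidean norm, and $\Lmin$ and $\Lambda_{\max}$ are the extreme eigenvalues of a symmetric matrix. We call a local model \emph{small} if $|K|\le d+2$, that is, if it has at most $k$ covariates. There are at most $p^{k+1}$ small local models.

\subsection{Assumptions}

A local model need not be correctly specified. Following \citet{white}, we define its parameter as the best-fitting one:
\[
\theta_{s|K}=\arg\min_\beta\EE\,l(\beta),\qquad I_{s|K}=\EE\,Q(\theta_{s|K}).
\]
This is well defined. Indeed, $\EE\,l$ is a finite sum of non-negative convex terms, one for each value of $X_K$. The values in which $X_\Ks$ is the $t$-th unit vector and $X_s\in\{0,1\}$ contribute positive multiples of $D(\beta_t)$ and $D(\beta_t)-\beta_t$. Hence $\EE\,l$ is strictly convex and tends to infinity with $\|\beta\|$.

Thus $\theta_{s|K}$ is the unique solution of $\EE\,\nabla l(\beta)=0$. By \eqref{derivatives}, it is the true parameter whenever the local model is correct. In particular,
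\begin{equation}\label{markov}
\theta_{st|K}=\theta_{st}\qquad\text{whenever }N(s)\subseteq K.
\end{equation}

\begin{assumption}\label{signal}
There is $c>0$ such that $|\theta_{st|K}|\ge c$ for every small local model $(s,K)$ and every $t\in K\cap N(s)$.
\end{assumption}

\begin{assumption}\label{information}
There is $\lambda>0$ such that $\Lmin(I_{s|K})\ge\lambda$ for every small local model $(s,K)$.
\end{assumption}

The first assumption keeps true edges visible, and is a quantitative analogue of adjacency-faithfulness \citep{ramsey}. The second asks for curvature at a single point of each model.

\subsection{Convergence guarantees of local estimators and tests}

Only one intermediate result is needed; it is proved in Appendix~\ref{proofs}. For $\delta>0$, let
\[
\psi(\delta)=4k^2\exp\Big\{-\frac{an}{k}\min\Big(\delta^2,\frac1k\Big)\Big\},
\qquad\text{where}\quad a=\frac{\lambda^2}{512R^8}.
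\]

\begin{proposition}\label{local}
Assume \ref{information}. Fix a small local model $(s,K)$ and $\delta>0$. With probability at least $1-\psi(\delta)$, the estimate and the statistics \eqref{wald} are well defined and, for all $t\in\Ks$,
\[
|\hat\theta_{st|K}-\theta_{st|K}|<\frac{\delta}{2R^2},
\qquad
\frac{\sqrt{\lambda n}}{2}\,|\hat\theta_{st|K}|\le|Z_{st|K}|\le R^2\sqrt n\,|\hat\theta_{st|K}|.
\]
\end{proposition}

\subsection{Consistency of the graph estimator}

\begin{theorem}\label{main}
Assume \ref{signal} and \ref{information}.
\begin{enumerate}
\item[(i)] If the critical value satisfies $0<z\le c\sqrt{\lambda n}/4$, then
\begin{equation}\label{total}
\PP\big(\hat G(\alpha)\ne G\big)\le p^{k+1}\psi(c)+p^2\psi(z/\sqrt n).
\end{equation}
\item[(ii)] Let $\alpha_n=2\{1-\Phi(c\sqrt{\lambda n}/4)\}$ and $\gamma=a\min\{1,c^2,\lambda c^2/16\}$. If $n\ge(8/\gamma)k^3\log p$, then
\[
\PP\big(\hat G(\alpha_n)\ne G\big)\le8\exp\Big\{-\frac{\gamma n}{2k^2}\Big\}.
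\]
In particular, for fixed $R$, $c$ and $\lambda$, we have $\alpha_n\to0$ and $\PP(\hat G(\alpha_n)=G)\to1$ as $n\to\infty$, uniformly over all $p$, $d$ and $\theta$ satisfying these conditions.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Proposition~\ref{local} with $\delta=c$ to every small local model. Apply it also with $\delta=z/\sqrt n$ to the small model $(s,N(s)\cup\{s,t\})$, for every ordered pair of distinct nodes with $(s,t)\notin E$. The probability that some application fails is at most the right-hand side of \eqref{total}. Suppose that none fails.

\emph{True edges survive rounds $0,\dots,d$.} These rounds use only small models. If $(s,t)\in E$, each of its tests has $|\hat\theta_{st|K}|>c/2$. Hence $|Z_{st|K}|>c\sqrt{\lambda n}/4\ge z$, and the edge is kept.

\emph{False edges are deleted by round $d$.} Let $(s,t)\notin E$ and $K=N(s)\cup\{s,t\}$. Then $\theta_{st|K}=0$ by \eqref{markov}, so
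\[
|Z_{st|K}|\le R^2\sqrt n\cdot\frac{z}{2R^2\sqrt n}<z.
\]
As true edges survive, $N(s)$ stays among the neighbours of $s$ other than $t$. Therefore, while $(s,t)$ is present, the algorithm cannot stop before round $|N(s)|$. In that round the set $S=N(s)$ is available, and the edge is deleted.

After round $d$, or on stopping if that is earlier, the current graph is thus $G$. No node then has enough neighbours for a test in a later round. This proves (i).

For (ii), take $z=c\sqrt{\lambda n}/4$. Both values of $\psi$ in \eqref{total} are at most $4k^2e^{-\gamma n/k^2}$. Since $1\le k\le p$, the error probability is at most
\[
8k^2p^{k+1}e^{-\gamma n/k^2}\le8\exp\{4k\log p-\gamma n/k^2\}\le8\exp\{-\gamma n/(2k^2)\}.
\]
Finally, $k^3\le\gamma n/(8\log2)$, so $n/k^2$ is at least a constant multiple of $n^{1/3}$.
\end{proof}

\begin{remark}
Part (i) also covers the critical values $z=n^b$, $0<b<1/2$, of \citet{nc}, under their condition that $n^{2b}$ be at least of order $d\log p$. Fix $R,c,\lambda,b$, let $n$ be as in (ii), and suppose $n^{2b}\ge(8/a)k\log p$. For large $n$, part (i) applies, and the second term of \eqref{total} is at most $4\exp\{-\frac a2\min(n^{2b}/k,\,n/k^2)\}$. This tends to zero: the ratio $n^{2b}/k$ is at least $n^b$ if $k\le n^b$, and at least $(8b/a)\log n$ otherwise, because $p\ge k$.
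\end{remark}

\begin{remark}\label{stopping}
Suppose, as \citet{nc} do, that every non-zero $\theta_{st|K}$ has modulus at least $c$. Applying Proposition~\ref{local} with both values of $\delta$ to all small models leaves the bound in (ii) unchanged. Every test in rounds $0,\dots,d$ then rejects exactly when $\theta_{st|K}\ne0$. So (ii) also holds for every $m<d$ at which the algorithm with error-free tests returns $G$.
\end{remark}

\section{On the original assumptions}\label{original}

It remains to check that Theorem~\ref{main} contains Theorem 4.6 of \citet{nc}. The hypotheses of that theorem, found in their Equation (2), Assumptions 4.1--4.2 and Section 4.3, are as follows.
\begin{itemize}
\item[(H1)] Every local model is correctly specified.
\item[(H2)] The vectors $\theta_{s|K}$, padded with zeros, lie in a closed bounded set $\Theta$, and their non-zero entries have modulus in $[c,M]$.
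\item[(H3)] The Fisher information of each full model $(s,V)$ has smallest eigenvalue at least $\lambda_{\min}>0$ throughout $\Theta$. In particular, $\Lmin(I_{s|V})\ge\lambda_{\min}$.
\item[(H4)] $\Lambda_{\max}\big(\EE\,X_\Vs X_\Vs^\top\big)\le\lambda_{\max}$ for every $s$.
\item[(H5)] The distribution is faithful to $G$: conditional independence implies separation in $G$.
\end{itemize}

\subsection{Recovering the original theorem}

\begin{proposition}
Hypotheses (H1)--(H3) and (H5) imply Assumptions \ref{signal} and \ref{information}, with the same $c$ and with $\lambda=\lambda_{\min}$.
\end{proposition}

\begin{proof}
If $\theta_{st|K}=0$, then (H1) makes $X_s$ and $X_t$ independent given $X_{K\setminus\{s,t\}}$. By (H5), this cannot happen for an edge, so (H2) gives Assumption~\ref{signal}.

Next, let $v\in\mathbb R^\Ks$ be a unit vector. By (H1), the law of total variance and (H3),
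\[
v^\top I_{s|K}v
=\EE\big[\operatorname{Var}(X_s\mid X_\Ks)\langle v,X_\Ks\rangle^2\big]
\ge\EE\big[\operatorname{Var}(X_s\mid X_\Vs)\langle v,X_\Ks\rangle^2\big]
\ge\lambda_{\min}.\qedhere
\]
\end{proof}

One may also read the original theorem without (H1), taking the $\theta_{s|K}$ to be best-fitting parameters and faithfulness to mean that $\theta_{st|K}\ne0$ on edges. This version is covered too. Assumption~\ref{signal} follows from (H2). Assumption~\ref{information} follows from (H3), with expectations under the true law, since $I_{s|K}$ is a principal submatrix of the full information matrix at the padded vector $\theta_{s|K}$.

\subsection{About the hypotheses that are dropped}

Dropping (H1) and (H4) matters, because both are very restrictive when taken literally.

For (H1), let $p\ge3$ and $s\ne t$. By \eqref{joint}, the law of $X_s$ given $X_{V\setminus\{s,t\}}=0$ is proportional to $e^{D(\theta_{st}x_s)}/x_s!$. Hypothesis (H1) with $K=V\setminus\{t\}$ makes it proportional to $1/x_s!$. As $D$ is strictly increasing, $\theta_{st}=0$, so the graph is empty.

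For (H4), note that (H3) and \eqref{bounded} give $\lambda_{\min}\le R^2\,\EE X_t^2\le R^3\,\EE X_t$ for all $t$. Testing (H4) on a constant vector yields
\[
\lambda_{\max}\ge\frac1{p-1}\Big(\sum_{t\ne s}\EE X_t\Big)^2\ge\frac{(p-1)\lambda_{\min}^2}{R^6},
\]
so $p$ is bounded when the constants are fixed.

Assumptions \ref{signal} and \ref{information} allow non-empty graphs of unbounded size. For example, let $G$ be a perfect matching with a common weight $w\ne0$. Then \eqref{markov} gives $c=|w|$. The matrices $I_{s|K}$ of small models belong to a finite list of positive definite matrices that does not depend on $p$, so $\lambda$ can be fixed as well.

\section{Conclusions}\label{conclusions}

Consistency of PC-LPGM follows from one estimate for a single regression and a union bound. By Theorem~\ref{main}, the error probability is at most $8p^{-4(d+1)}$ as soon as
\[
n\ge\frac{4096\,R^8}{\lambda^2\min\{1,c^2,\lambda c^2/16\}}\,(d+1)^3\log p.
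\]
For fixed $R$, $c$ and $\lambda$, this is the order $d^3\log p$ of \citet{nc}. The bound is non-asymptotic, so these three quantities may also vary with $n$. We have not optimized the constants.

\appendix
\section{Proofs}\label{proofs}

This appendix proves Proposition~\ref{local}. We use Hoeffding's inequality \citep[Theorem 2]{hoeffding}: an average of $n$ independent variables with values in $[-B,B]$ differs from its mean by $\varepsilon$ or more with probability at most $2\exp\{-n\varepsilon^2/(2B^2)\}$.

We also use the following bound, which is of the type in \citet[Proposition 1]{bach}. Its proof is the variance comparison familiar from the perturbation argument of \citet{hs}.

\begin{lemma}\label{tilt}
For all real $\eta$ and $h$, we have $D''(\eta+h)\ge e^{-R|h|}D''(\eta)$.
\end{lemma}

\begin{proof}
For every $y$, we have $\pi_\eta(y)/\pi_{\eta+h}(y)=\sum_{u=0}^R\pi_\eta(u)e^{(u-y)h}\le e^{R|h|}$. Let $\mu$ be the mean of $\pi_{\eta+h}$. A variance is at most the second moment about any point, so
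\[
D''(\eta)\le\sum_y\pi_\eta(y)(y-\mu)^2\le e^{R|h|}D''(\eta+h).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{local}]
Replacing $\delta$ by $\min(\delta,k^{-1/2})$ does not change $\psi(\delta)$, so we may suppose $\delta\sqrt k\le1$. Put
\[
\theta^*=\theta_{s|K},\qquad r=\frac{\delta}{2R^2},\qquad\varepsilon=\frac{\lambda\delta}{16\sqrt k}.
\]

The vector $R^2\nabla l(\theta^*)$ and the matrix $Q(\theta^*)$ have means $0$ and $I_{s|K}$, and together at most $2k^2$ entries. By \eqref{bounded} and \eqref{derivatives}, each entry is an average of $n$ independent variables in $[-R^4,R^4]$. Hence all entries differ from their means by less than $\varepsilon$, except with probability at most $4k^2\exp\{-n\varepsilon^2/(2R^8)\}=\psi(\delta)$. When they do,
\[
\|\nabla l(\theta^*)\|<\frac{\sqrt k\,\varepsilon}{R^2}=\frac{\lambda r}{8},
\qquad
\Lmin(Q(\theta^*))\ge\lambda-k\varepsilon\ge\frac\lambda2.
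\]
The rest of the proof is deterministic.

If $\|\beta-\theta^*\|\le r$, then $R|\langle\beta-\theta^*,x_i\rangle|\le R^2\sqrt k\,r\le1/2$ for every $i$. By Lemma~\ref{tilt} and $e^{-1/2}>1/2$, each weight $D''$ in $Q(\beta)$ is at least half the corresponding weight in $Q(\theta^*)$. Therefore
\begin{equation}\label{curvature}
\Lmin(Q(\beta))\ge\lambda/4\qquad\text{whenever }\|\beta-\theta^*\|\le r.
\end{equation}
On the sphere $\|\beta-\theta^*\|=r$, Taylor's formula now gives
\[
l(\beta)-l(\theta^*)\ge-r\|\nabla l(\theta^*)\|+\lambda r^2/8>0.
\]
The closed convex set $\{\beta:l(\beta)\le l(\theta^*)\}$ contains $\theta^*$ and misses this sphere, so it lies inside it. Thus $l$ has a minimizer $\hat\theta_{s|K}$, unique by \eqref{curvature}, and $\|\hat\theta_{s|K}-\theta^*\|<r$. The same bound holds for a minimizer over any set containing $\theta^*$, so estimates constrained to $\Theta$ are covered as well.

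Finally, let $\hat Q=Q(\hat\theta_{s|K})$. By \eqref{bounded}, the Cauchy--Schwarz inequality and \eqref{curvature}, in this order,
\[
R^{-4}\le1/\hat Q_{tt}\le[\hat Q^{-1}]_{tt}\le4/\lambda.
\]
Substituting into \eqref{wald} gives the two bounds on $|Z_{st|K}|$.
\end{proof}

\end{document}
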